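# Causal Discovery in Dense Logistic Networks in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery needs exponentially many tests on dense graphs, even when the moralized graph is supplied. We show that this cost can be avoided for categorical variables with multinomial logistic mechanisms. Take any directed acyclic graph, give each variable incoming weights of bounded total size, and perturb the weights by inverse-polynomial noise. Provided the variables are not nearly collinear, our algorithm, *Pairwise Misfit* (PM), recovers the Markov equivalence class with polynomial time and sample size. It also finds the parents of every variable that has at least three, and no further orientation is identifiable. There is no bound on degrees or clique sizes, and we assume no causal order, strong faithfulness, incoherence or correlation decay. The main step shows that moralizing three or more parents leaves a trace that no pairwise model can fit, and that this trace is visible in moments of constant order however large the family is.

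## 1 Introduction

### 1.1 Background

Constraint-based algorithms such as PC [20] learn a directed acyclic graph (DAG) by searching for separating sets. Sedgewick et al. [18] shorten the search by first estimating the moralized graph with the pairwise model of Lee and Hastie [14]. Fuccello, Yuan, Benos and Raghu [8] go further and test only edges that lie in triangles. Their aim is speed on dense graphs, but the search remains exponential in the size of a neighborhood.

Better use of independence tests cannot remove this cost. For $n$ variables and in-degree $d$, MARVEL uses $O(n^2+nd^22^d)$ tests, and $\Omega(n^2+nd2^d)$ are necessary [15]. If $s$ is the size of the largest undirected clique in the essential graph, then $n^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary [7, 24]. Even the undirected stage is costly in general: algorithms for Markov random fields of order $d$ take time $n^{\Theta(d)}$ [9, 13].

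The data used to evaluate these two-stage methods have more structure, since each categorical variable is a logistic regression on its parents [8, 18]. In the binary case this is a fully observed sigmoid belief network [16]. Given the causal order, learning it is a convex problem. Without the order, the closest results that we know are the following. Barik and Honorio [1] give a polynomial-time method for discrete networks under mutual incoherence. Deng, Lee and Aragam [6] prove identifiability and finite-sample results for score-based learning of generalized linear DAGs, using a likelihood gap between compatible and incompatible orders.

This paper gives a polynomial-time algorithm for logistic networks on arbitrary DAGs (Theorem 2.2.1), in the smoothed model of [2, 19]. To our knowledge it is the first such guarantee. It starts from a mismatch in the pipeline of [8, 18]: the mechanisms are pairwise, but the moralized distribution is not. We use the failure of the pairwise fit to orient edges.

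Several ingredients are borrowed. Repeated removal of sinks appears in [10, 15, 17]. Our convex loss is the calibration loss of [21], a one-sided form of interaction screening [23]. Checking a logistic model through extra balancing moments follows [11]. Smoothing has been used to expose high-order structure in supervised learning [4, 12]. The new ingredient is Lemma 2.2.3, which gives an inverse-polynomial lower bound on the misfit of all pairwise fits of bounded norm at once.

### 1.2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$. Variable $X_i$ takes values in $\{0,\dots,m_i\}$, where $1\le m_i<k$. We fix $k$ and a number $\lambda\ge1$. The letters $c,C$ denote positive constants that depend only on $k$ and $\lambda$ and may change from line to line.

**Definition 1.2.1** An **affine function** on $A\subseteq V$ has the form
$$f(x)=f_0+\sum_{j\in A}\sum_{s=1}^{m_j}f_{js}\mathbf 1\{x_j=s\}.$$
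Its **norm** $\|f\|$ is the sum of the absolute values of its coefficients. A **cell** on $T\subseteq V$ is the indicator of one assignment to the variables in $T$.

**Definition 1.2.2** A **logistic network** on a DAG $G$ is a distribution $P(x)=\prod_iP(x_i\mid x_{Pa(i)})$ with
$$P(X_i=\ell\mid x_{Pa(i)})\propto e^{\eta_{i\ell}(x)},\qquad \eta_{i0}=0,\qquad \eta_{i\ell}(x)=b_{i\ell}+\sum_{j\in Pa(i)}\sum_{s=1}^{m_j}W_{ij}(\ell,s)\mathbf 1\{x_j=s\}\quad(\ell\ge1).$$
Its **width** is $\max_{i,\ell}\|\eta_{i\ell}\|$.

Width restricts only the weights entering a variable. At width at most $\lambda$, every mechanism gives every value probability at least $q=e^{-2\lambda}/k$. Sampling in topological order then shows that any assignment to $j$ variables has probability at least $q^j$. The same holds conditionally on any consistent assignment to an initial segment of the order.

**Definition 1.2.3** A random logistic network on $G$ is **$\rho$-smoothed** if its intercepts are fixed, its weights $W_{ij}(\ell,s)$ are independent with densities at most $1/\rho$, and its width is always at most $\lambda$.

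For example, an adversary may choose the weights, after which each receives uniform noise from an interval of length $\rho$, subject to the width bound.

**Definition 1.2.4** $P$ is **$\kappa$-nondegenerate** if $E[f^2g]\ge\kappa\|f\|^2$ whenever $g$ is a cell on at most two variables and $f$ is affine on the other variables.

This condition excludes near-collinearity. It holds automatically with $\kappa=c/n^2$ if the outgoing weights also satisfy $\sum_i\max_{\ell,s}|W_{ij}(\ell,s)|\le\lambda$ for every $j$. Indeed, each value of $X_j$ then has probability at least $c$ given all other variables, so $E[f^2g]\ge cf_{js}^2$. Together with $|f_0|\le|f(x)|+\sum|f_{js}|$, this gives $\|f\|\le Cn\,E[f^2g]^{1/2}$.

**Definition 1.2.5** A vertex is **large** if it has at least three parents. A **small reversal** reverses an edge $v\to u$ for which $Pa(u)=Pa(v)\cup\{v\}$ and $|Pa(u)|\le2$. We write $\mathcal G$ for the set of DAGs obtainable from $G$ by small reversals.

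**Definition 1.2.6** For distinct $a,b\notin T$, let $p_{ss'}=P(X_a=s,\ X_b=s',\ X_j=1\text{ for all }j\in T)$. The **log odds ratio** is
$$OR(a,b\mid T)=\log\frac{p_{11}p_{00}}{p_{10}p_{01}}.$$
The triple $(a,b\mid T)$ is **linked** if $a$ and $b$ are adjacent or have a common child in $T$.

**Markov Equivalence** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [22]. Equivalent DAGs therefore have the same linked triples. An edge $v\to u$ is *covered* if $Pa(u)=Pa(v)\cup\{v\}$. Chickering [5] proved that reversing a covered edge gives an equivalent DAG. He also proved that any DAG can be turned into any equivalent one by covered reversals, each applied to an edge on which the current DAG and the target differ.

A set $A$ is *ancestral* if it contains the parents of its members. The marginal on such a set is the product of its members' mechanisms. We write $Mb_A(v)$ for the neighbors of $v$ in the moralized graph of the DAG induced on $A$. Thus $y\in Mb_A(v)$ exactly when $(v,y\mid A\setminus\{v,y\})$ is linked.

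## 2 Methods

### 2.1 Algorithms

PM keeps a set $A$ of remaining variables and repeatedly removes one that passes two tests. It uses tolerances $\alpha,\tau,\varepsilon$. Hats denote empirical versions, all computed from one sample.

**Fit Test** For $v\in A$ and $\theta$ affine on $A\setminus\{v\}$, define
$$J_v(\theta)=E\big[\mathbf 1\{X_v=1\}e^{-\theta(X)}+\mathbf 1\{X_v=0\}\theta(X)\big],$$
$$M_v(\theta;g)=E\big[\big(\mathbf 1\{X_v=1\}e^{-\theta(X)}-\mathbf 1\{X_v=0\}\big)g(X)\big].$$
The *misfit* $\Delta_{v,A}(\theta)$ is the maximum of $|M_v(\theta;g)|$ over cells $g$ on at most three variables of $A\setminus\{v\}$. The true log odds
$$\theta^*(x)=\log\frac{P(X_v=1\mid x_{A\setminus v})}{P(X_v=0\mid x_{A\setminus v})}\tag{1}$$
satisfy $M_v(\theta^*;g)=0$ for every function $g$ of $x_{A\setminus v}$.

Put $\Lambda=12k\log(1/q)$. The test minimizes the convex function $\widehat J_v$ over $\|\theta\|\le\Lambda$, to additive error $\varepsilon$. It passes if the resulting $\widehat\theta$ has $\widehat\Delta_{v,A}(\widehat\theta)\le\tau/2$. It then returns $S=\{y:|\widehat\theta_{y1}|>\alpha/2\}$.

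**Triangle Test** The fit test cannot detect children with at most two parents. Each such family is an edge or a triangle of the moralized graph, so tests of order two suffice to handle it. The triangle test passes if $|\widehat{OR}|>\alpha/2$ for all triples
$$(v,y\mid\emptyset),\qquad(a,b\mid\{v\}),\qquad(a,b\mid\{v,y\}),$$
where $a,b,y$ denote members of $S$, distinct within each triple.

**Algorithm 1: Pairwise Misfit**

```
Input  : N independent samples of X; tolerances α, τ, ε
Output : DAG D
A = V;
while A is not empty do
    for v in A, in increasing order do
        run the fit test on (v, A), obtaining S;
        if the fit test and the triangle test both pass then
            accept v and break;
        end
    end
    if no vertex was accepted then report failure and stop;
    make S the parent set of v in D;
    A = A \ {v};
end
```

### 2.2 Pairwise Misfit Proof of Correctness

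We first identify the cases in which a pairwise fit is exact.

**Lemma 2.2.1** Let $P$ be a logistic network of width at most $\lambda$ on $G$, and let $G'\in\mathcal G$.

1. $G'$ is Markov equivalent to $G$ and has the same large vertices, with the same parents. Moreover, $P$ is a logistic network of width at most $\Lambda$ on $G'$.
2. Suppose $A$ is ancestral in $G'$ and $v\in A$ has no large child in $A$. Then $\theta^*$ in (1) is affine on $Mb_A(v)$, and $\theta^*_{y1}=OR(v,y\mid A\setminus\{v,y\})$.

*Proof.* Every function of one categorical variable is affine. So if each factor containing $x_v$ involves at most one other variable, all log odds of $X_v$ are affine. The numerator of a logistic mechanism is a product of factors with at most two variables, and its denominator involves only the parents. Part 2 follows, with the formula for $\theta^*_{y1}$ obtained by comparing $x_y=1$ with $x_y=0$.

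A small reversal of $v\to u$ is covered. It changes only two parent sets, each of size at most two before and after. The new mechanism of $u$ has at most one parent, so it is logistic. The new mechanism of $v$ is logistic by the preceding observation, applied to the product of the two old mechanisms.

Finally, conditional probabilities given at most two variables are at least $q^3$. The corresponding log odds are bounded by $3\log(1/q)$, so they have norm at most $\Lambda$. The mechanisms of large vertices are unchanged, and $\lambda\le\Lambda$. □

**Theorem 2.2.1** For every $k$ and $\lambda$ there is a constant $C$ with the following property. Let $\rho,\kappa,\delta\in(0,1]$, and let $P$ be a $\rho$-smoothed logistic network on any DAG $G$ with $n$ vertices. Run PM on
$$N=\left\lceil\left(\frac{n}{\rho\kappa\delta}\right)^{C}\right\rceil$$
samples, with suitable tolerances depending only on $n,k,\lambda,\rho,\kappa,\delta$. Then PM takes time polynomial in $N$, and
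$$\Pr\big[P\text{ is }\kappa\text{-nondegenerate and PM does not return a member of }\mathcal G\big]\le\delta,$$
where the probability is over the weights and the sample.

*Proof.* We show first that every parent of a large vertex fails the fit test. We then bound the required odds ratios away from zero and follow the elimination. Both probabilistic steps use a standard kind of sublevel estimate.

**Lemma 2.2.2** Let $U\subset\mathbb C$ be the open $\omega$-neighborhood of $[0,R]$. Suppose $\Phi$ is holomorphic on $U^m$, $|\Phi|\le1$, and $|\Phi(z^0)|\ge\gamma>0$ for some $z^0\in[0,R]^m$. Then for all $\epsilon>0$,
$$\operatorname{vol}\{z\in[0,R]^m:|\Phi(z)|\le\epsilon\}\le C'\epsilon^{c'},$$
where $c',C'>0$ depend only on $m,R,\omega,\gamma$.

*Proof of Lemma 2.2.2.* For $y$ in the cube, put $\phi(\zeta)=\Phi(z^0+\zeta(y-z^0))$. This function is holomorphic within distance $\omega/R$ of $[0,1]$, with $|\phi|\le1$ and $|\phi(0)|\ge\gamma$. By Montel's theorem, the family of all functions with these properties is compact. No member has a zero of infinite order. Hence there are $K$ and $c_0>0$ such that $\max_{j\le K}|\phi^{(j)}(\zeta)|\ge c_0$ for every member and every $\zeta\in[0,1]$.

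Cauchy's estimates bound the derivatives of order at most $K+1$. So $[0,1]$ splits into boundedly many intervals, on each of which the real or imaginary part of one $\phi^{(j)}$, $j\le K$, has absolute value at least $c_0/4$. If $j=0$, the sublevel set misses the interval for small $\epsilon$. If $j\ge1$, we use van der Corput's estimate [3]: a real function with $|f^{(j)}|\ge c_1$ on an interval satisfies $|f|\le\epsilon$ on a set of length at most $C_j(\epsilon/c_1)^{1/j}$.

Thus every ray from $z^0$ meets the sublevel set in length at most $C'\epsilon^{c'}$. Integrating in polar coordinates proves the lemma. □

The exponent in Lemma 2.2.2 depends on $\gamma$. To obtain polynomial bounds, we must therefore compare a function with its own maximum up to a *constant* factor, although both may be very small. A second difficulty is that the fit $\theta$ has up to $nk$ coefficients, which can adapt to the random weights. We handle both by varying weights that leave different parts of the distribution unchanged.

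**Lemma 2.2.3** Let $u$ be large, let $v\in Pa(u)$, and let $A\supseteq Pa(u)\cup\{u\}$ be a fixed set. For $0<\tau\le\kappa$,
$$\Pr\Big[P\text{ is }\kappa\text{-nondegenerate and }\min_{\|\theta\|\le\Lambda}\Delta_{v,A}(\theta)\le\tau\Big]\le C\rho^{-k}(\tau/\kappa)^c.$$

*Proof of Lemma 2.2.3.* Choose another parent $a$ of $u$. Let $b$ be the last member of $Pa(u)\setminus\{v,a\}$ in a topological order, and put $m=m_u$. Fix all weights outside $W_{uv}$ and $W_{ua}$.

For $1\le r\le m$, let $\xi_r$ be the part of $\eta_{ur}$ contributed by the parents other than $v$ and $a$. Let $\nu$ be the distribution obtained by replacing the mechanism of $u$ with the constant $0$ and then conditioning on $X_v=X_a=1$. Neither $\nu$ nor the $\xi_r$ depend on $W_{uv}$ or $W_{ua}$.

Choose $\ell$ to maximize $\operatorname{Var}_\nu(\xi_\ell)$, and call the maximum $\sigma^2$. Under $\nu$, each value of $X_b$ has probability at least $q^3$ given the earlier variables. All other variables in $\xi_1$ are earlier, so
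$$\sigma\ge c\,|W_{ub}(1,1)|.\tag{2}$$

Now fix all remaining weights except
$$w=W_{uv}(\ell,1),\qquad t=\big(W_{ua}(r,1)\big)_{r=1}^m.$$
The restriction of $P$ to $\{X_v=0\}$ does not depend on $w$. Its restriction to $\{X_a=0\}$ does not depend on $t$.

Let $\mathcal E\subseteq[-\lambda,\lambda]^{m+1}$ be the closed set of pairs $(w,t)$ for which the width is at most $\lambda$ and the event in the lemma holds. Call $\theta$ a *witness* for $(w,t)$ if $\|\theta\|\le\Lambda$ and $\Delta_{v,A}(\theta)\le\tau$. Suppose $\mathcal E$ has volume $\mu>0$, and let $\mathcal E_w=\{t:(w,t)\in\mathcal E\}$. By Cauchy–Schwarz,
$$\iint\operatorname{vol}(\mathcal E_{w_1}\cap\mathcal E_{w_2})\,dw_1\,dw_2\ge\frac{\mu^2}{(2\lambda)^m}.$$
For small enough $c$, pairs with $|w_1-w_2|<c\mu^2$ contribute at most half of this bound. So there are $w_1<w_2$ such that, with $\mathcal T=\mathcal E_{w_1}\cap\mathcal E_{w_2}$,
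$$h:=w_2-w_1\ge c\mu^2,\qquad\operatorname{vol}(\mathcal T)\ge c\mu^2.\tag{3}$$

**Step 1: The witnesses barely depend on $t$.** For $t\in\mathcal T$ and $i\in\{1,2\}$, choose a witness $\theta_i^t$ for $(w_i,t)$. Fix $t^0\in\mathcal T$ and put $\theta_i=\theta_i^{t^0}$.

Let $d$ be $\theta_i^t-\theta_i$ with the terms in $x_a$ deleted. The function $g=d\,\mathbf 1\{x_a=0\}$ is a combination of cells on at most two variables, with total absolute coefficient $\|d\|$. Apply the misfit bound to $g$ at $(w_i,t^0)$ and at $(w_i,t)$, and subtract. The two distributions agree on $\{X_a=0\}$, so
$$2\tau\|d\|\ge E\big[\mathbf 1\{X_v=1,X_a=0\}(e^{-\theta_i}-e^{-\theta_i^t})\,d\big]\ge e^{-\Lambda}\kappa\|d\|^2.$$
Thus $\|d\|\le C\tau/\kappa$. On $\{x_a=1\}$, the difference $\theta_i^t-\theta_i$ is therefore within $C\tau/\kappa$ of a constant.

**Step 2: Two weighted means nearly agree on $\mathcal T$.** Put $z_r=e^{t_r}$. Let $\beta_{ir}=\exp(b_{ur}+W_{uv}(r,1))$, evaluated at $w=w_i$. Then $\beta_{1r}=\beta_{2r}$ for $r\ne\ell$, and $ch\le\beta_{2\ell}-\beta_{1\ell}\le Ch$. Define
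$$Z_i(x,z)=1+\sum_{r=1}^m z_r\beta_{ir}e^{\xi_r(x)},\qquad F_i(x,z)=\frac{e^{-\theta_i(x)}}{Z_i(x,z)}.$$
When $x_v=x_a=1$, the mechanism of $u$ at $(w_i,t)$ gives the value $0$ probability $1/Z_i$.

Let $f$ be affine on $A\setminus\{v\}$ with $\|f\|\le C$, and let $I=\mathbf 1\{x_a=1,x_u=0\}$. Both $I$ and $fI$ are combinations of cells on at most three variables. Apply the misfit bound to each and divide. Since each of the events $\{X_v=0,I=1\}$ and $\{X_v=1,I=1\}$ has probability at least $q^3$,
$$\left|\frac{E_\nu[fe^{-\theta_i^t}/Z_i]}{E_\nu[e^{-\theta_i^t}/Z_i]}-E[f\mid X_v=0,I=1]\right|\le C\tau.$$
The conditional expectation does not depend on $w$. By Step 1, replacing $\theta_i^t$ with $\theta_i$ changes the ratio by at most $C\tau/\kappa$. Consequently the function
$$\Phi_f(z)=E_\nu[fF_2]\,E_\nu[F_1]-E_\nu[fF_1]\,E_\nu[F_2]$$
satisfies
$$|\Phi_f(e^t)|\le C\tau/\kappa\qquad\text{for all }t\in\mathcal T.\tag{4}$$

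**Step 3: An upper bound on a complex neighborhood.** We use two choices of $f$, namely $L=\theta_1-\theta_2$ and $h\xi_\ell$. Put
$$\sigma_L=\operatorname{Var}_\nu(L)^{1/2},\qquad B=\sigma_L+h\sigma.$$
Let $U$ be the $\omega$-neighborhood of $[0,e^\lambda]$, with a constant $\omega$ so small that $\operatorname{Re}Z_i\ge1/2$ on $U^m$. Then the $F_i$ are bounded and holomorphic on $U^m$.

Let $H=F_2/F_1=e^LZ_1/Z_2$, and let a prime denote evaluation at an independent draw from $\nu$. Symmetrizing gives
$$\Phi_f=\tfrac12E\big[F_1F_1'\,(f-f')(H-H')\big].\tag{5}$$
Since
$$\frac{Z_1}{Z_2}=1-\frac{z_\ell(\beta_{2\ell}-\beta_{1\ell})e^{\xi_\ell}}{Z_2},$$
we have $|H-H'|\le C\big(|L-L'|+h\sum_r|\xi_r-\xi_r'|\big)$. Cauchy–Schwarz and the choice of $\ell$ give
$$|\Phi_L|\le CB^2,\qquad|\Phi_{h\xi_\ell}|\le CB^2\qquad\text{on }U^m.\tag{6}$$

**Step 4: A matching lower bound at one point.** For real $z\in[0,e^\lambda]^m$ we have $c\le F_1\le C$. At $z=0$ we have $H=e^L$, so (5) gives
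$$\Phi_L(0)\ge c\sigma_L^2.$$
At the unit vector $z=\mathbf e_\ell$,
$$\frac{Z_1}{Z_2}=\psi(\xi_\ell),\qquad\psi(y)=\frac{1+\beta_{1\ell}e^y}{1+\beta_{2\ell}e^y},$$
and the derivative of $\psi$ is at most $-ch$ on $[-\lambda,\lambda]$. Substitute
$$H-H'=e^L\big(\psi(\xi_\ell)-\psi(\xi_\ell')\big)+\psi(\xi_\ell')\big(e^L-e^{L'}\big)$$
into (5). The first term contributes with a fixed sign, and Cauchy–Schwarz bounds the second. This yields
$$-\Phi_{h\xi_\ell}(\mathbf e_\ell)\ge ch^2\sigma^2-Ch\sigma\sigma_L.$$
If $\sigma_L$ is at most a small enough constant times $h\sigma$, the right side is at least $cB^2$. Otherwise $\Phi_L(0)\ge cB^2$.

So one of the two functions in (6), divided by $CB^2$, meets the hypotheses of Lemma 2.2.2 with a constant $\gamma$. The map $t\mapsto e^t$ changes volume by a bounded factor, and (4) gives
$$\operatorname{vol}(\mathcal T)\le C\left(\frac{\tau}{\kappa B^2}\right)^c.$$
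By (2) and (3), $B\ge c\mu^2|W_{ub}(1,1)|$ and $\operatorname{vol}(\mathcal T)\ge c\mu^2$. Solving for $\mu$, with new constants,
$$\mu\le C\left(\frac{\tau}{\kappa\,W_{ub}(1,1)^2}\right)^c.$$
The pair $(w,t)$ has density at most $\rho^{-k}$. Also $|W_{ub}(1,1)|\ge(\tau/\kappa)^{1/4}$ except with probability at most $2\rho^{-1}(\tau/\kappa)^{1/4}$. Averaging over the fixed weights proves the lemma. □

The next lemma supplies the few dependence statements that PM needs.

**Lemma 2.2.4** For a fixed linked triple $(a,b\mid T)$, with $T$ of any size, and for $0<\alpha\le1$,
$$\Pr\big[|OR(a,b\mid T)|\le\alpha\big]\le C\rho^{-2}\alpha^c.$$

*Proof of Lemma 2.2.4.*

**Case 1: $a$ and $b$ are adjacent.** By symmetry, assume $a\to b$. Fix all weights except $w=W_{ba}(1,1)$. The values of $w$ that keep the width at most $\lambda$ form an interval. The probabilities $p_{00}$ and $p_{01}$ do not depend on $w$. On this interval, each term $P(x)$ of $p_{11}$ has logarithmic derivative at least $q$, and each term of $p_{10}$ has logarithmic derivative at most $-q$. So $\partial OR/\partial w\ge2q$, and the probability is at most $\alpha/(q\rho)$.

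**Case 2: $a$ and $b$ have a common child $u\in T$.** Fix all weights except $W_{ua}(1,1)$ and $W_{ub}(1,1)$. Put $y=e^{-W_{ua}(1,1)}$ and $z=e^{-W_{ub}(1,1)}$. For $x_a,x_b\in\{0,1\}$,
$$P(X_u=1\mid x_{Pa(u)})=\frac1{1+y^{x_a}z^{x_b}Q(x)},$$
where $Q(x)\in[c,C]$ does not depend on $y$ or $z$. No other mechanism depends on them either. Therefore
$$e^{OR}=K\,\frac{f_{11}(yz)}{f_{10}(y)f_{01}(z)},$$
where $K>0$ is fixed and each $f_{ss'}(\zeta)$ is a fixed convex combination of the functions $1/(1+\zeta Q(x))$.

The three averages lie in $[c,1]$ on the parameter range. So either $|OR|>1$ throughout, or $K\le C$. In the latter case,
$$\Phi(y,z)=Kf_{11}(yz)-f_{10}(y)f_{01}(z)$$
is bounded and holomorphic on a constant neighborhood of $[0,e^\lambda]^2$. Also $\Phi(0,1)-\Phi(0,0)=1-f_{01}(1)\ge c$, so $|\Phi|\ge c/2$ at one of these two points. Since $|OR|\le\alpha$ implies $|\Phi|\le C\alpha$, Lemma 2.2.2 finishes the proof. □

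We cannot afford a union bound over all sets $A$. We therefore identify in advance the sets that PM will visit.

Call $v\in A$ *terminal* if, in some member of $\mathcal G$, the set $A$ is ancestral and $v$ has no child in $A$. Put $A_0=V$, and obtain $A_{j+1}$ from $A_j$ by deleting its smallest terminal vertex. Each $A_j$ is ancestral in some member of $\mathcal G$, so the process continues until the set is empty. This sequence depends only on $G$.

Take $\alpha=(\rho\delta/n)^{C_1}$ and $\tau=\kappa(\rho\delta/n)^{C_2}$, with first $C_1$ and then $C_2$ large enough. In particular, require $2e^\Lambda\tau/\kappa\le\alpha/4$. Apply Lemmas 2.2.3 and 2.2.4 and a union bound over $O(n^4)$ events. Outside an event of probability $\delta/2$, a $\kappa$-nondegenerate $P$ has these two properties:

- **(A)** If $u$ is large, $v\in Pa(u)$ and $Pa(u)\cup\{u\}\subseteq A_j$, then $\Delta_{v,A_j}(\theta)>\tau$ for all $\|\theta\|\le\Lambda$.
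- **(B)** $|OR(a,b\mid T)|>\alpha$ for every linked triple with $|T|\le2$, and for every linked triple with $a,b\in A_j$ and $T=A_j\setminus\{a,b\}$.

Take $\varepsilon=c\tau^2$ with $c$ small. The integrands of $J_v$ and $M_v$ are bounded by $C$ and are $C$-Lipschitz in $\theta$ on the ball $\|\theta\|\le\Lambda$. Apply Hoeffding's inequality on a net of this ball of size $(C/\varepsilon)^{nk}$, and also to the cells on at most four variables, whose probabilities are at least $q^4$. If $N\ge Cn\varepsilon^{-2}\log(n/(\varepsilon\delta))$, then with probability at least $1-\delta/2$:

- **(C)** $\widehat J_v$ and $\widehat\Delta_{v,A}$ are within $\varepsilon$ of their population values, for all $v$, $A$ and $\|\theta\|\le\Lambda$. Every $\widehat{OR}(a,b\mid T)$ with $|T|\le2$ is within $\alpha/4$ of its population value.

**Lemma 2.2.5** Assume that $P$ is $\kappa$-nondegenerate and that (A)–(C) hold. Let $A=A_j$ be ancestral in $G'\in\mathcal G$.

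1. Every terminal vertex of $A$ passes both tests.
2. If $v$ passes both tests, then small reversals inside $A$ turn $G'$ into a DAG in which $v$ has parent set $S$ and no child in $A$.

*Proof of Lemma 2.2.5.* We first show that any $v$ passing the fit test has no large child in $A$ and has $S=Mb_A(v)$.

By (C), $\Delta_{v,A}(\widehat\theta)\le\tau$. By (A) and Lemma 2.2.1, $v$ has no large child in $A$, and $\theta^*$ is affine. Put $d=\widehat\theta-\theta^*$. Using $M_v(\theta^*;d)=0$ and the inequality $y(e^y-1)\ge y^2/(1+|y|)$, we get
$$\tau\|d\|\ge-M_v(\widehat\theta;d)=E\big[\mathbf 1\{X_v=1\}e^{-\widehat\theta}\,d\,(e^d-1)\big]\ge\frac{e^{-\Lambda}\kappa\|d\|^2}{1+\|d\|}.$$
Hence $\|d\|\le2e^\Lambda\tau/\kappa\le\alpha/4$. Lemma 2.2.1 and (B) now give $S=Mb_A(v)$.

For part 1, let $v$ be terminal. Then $\theta^*$ comes from its mechanism in some member of $\mathcal G$, so $\|\theta^*\|\le\Lambda$. By (C),
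$$3\varepsilon\ge J_v(\widehat\theta)-J_v(\theta^*)=E\big[\mathbf 1\{X_v=0\}(e^{-d}-1+d)\big]\ge c\,E\big[\mathbf 1\{X_v=0\}d^2\big].$$
For every cell $g$, it follows that
$$|M_v(\widehat\theta;g)|=\big|E[\mathbf 1\{X_v=0\}(e^{-d}-1)g]\big|\le C\sqrt\varepsilon.$$
So $v$ passes the fit test, and $S$ is its parent set in that member of $\mathcal G$. Every triple in the triangle test is then linked, and the test passes by (B) and (C).

For part 2, there is nothing to prove if $v$ has no child in $A$. Otherwise let $u$ be its last child in $A$ in a topological order of $G'$. Every other member of $S=Mb_A(v)$ precedes $u$. Since $u$ is not large, $Pa(u)$ is $\{v\}$ or $\{v,y\}$ with $y\in S$.

Any $a\in S\setminus(\{u\}\cup Pa(u))$ would be independent of $u$ given $Pa(u)$, and the triangle test would fail. Only two cases remain.

**Case 1: $S=\{u\}$ and $Pa(u)=\{v\}$.** Here $v$ has no parents, and one small reversal of $v\to u$ suffices.

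**Case 2: $S=\{u,y\}$ and $Pa(u)=\{v,y\}$.** Suppose $v$ and $y$ are not adjacent. Then $v$ has no parents, and its only child in $A$ is $u$. As $A$ is ancestral and $y$ precedes $u$, the vertex $y$ is not a descendant of $v$. So $X_v$ and $X_y$ are independent, contradicting the triangle test.

Thus $v$ and $y$ are adjacent. If $v\to y$, then $Pa(v)=\emptyset$ and $Pa(y)=\{v\}$, and we make a small reversal of this edge. In either case we now have $Pa(v)=\{y\}$ and $Pa(u)=\{v,y\}$. A small reversal of $v\to u$ completes the proof. □

Reversals inside $A$ keep $A$ ancestral and do not change the parents of vertices outside $A$. By Lemma 2.2.5, the vertices that pass both tests are therefore exactly the terminal ones, so PM visits $A_0,A_1,\dots$ in turn. By induction, after each round some member of $\mathcal G$ has the remaining set ancestral and gives every removed vertex its recorded parents. When the set is empty, that member is the output.

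The required $N$ is polynomial in $n/(\rho\kappa\delta)$. Each fit minimizes a convex function with polynomially bounded derivatives over an $\ell_1$ ball, so projected gradient descent takes polynomial time. All other steps compute polynomially many averages. This proves Theorem 2.2.1. □

## 3 Results

### 3.1 Accuracy

PM recovers every orientation that the model determines.

**Corollary 3.1.1** $\mathcal G$ consists exactly of the DAGs that are Markov equivalent to $G$ and give each large vertex of $G$ the same parents. A successful run of PM therefore determines $\mathcal G$. Every member of $\mathcal G$ represents $P$ as a logistic network.

*Proof.* Lemma 2.2.1 gives one inclusion and the last sentence. For the other inclusion, transform $G$ into the target by Chickering's sequence of covered reversals. Suppose the current DAG lies in $\mathcal G$. Its edges into large vertices agree with the target, so the next edge to be reversed enters a vertex with at most two parents. That reversal is small. □

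Some condition on the weights, such as smoothing, is unavoidable. A logistic collider $a\to u\leftarrow b$ has a density made of pairwise factors. It is therefore also a logistic network on the triangle $a\to u\to b$, $a\to b$, which lies in a different Markov equivalence class.

### 3.2 Efficiency

PM solves at most $n(n+1)/2$ convex programs and checks $O(n^3)$ moments after each. It needs $O(n^4)$ distinct odds ratios, each conditioned on at most two variables. These bounds do not depend on the density of $G$.

A construction of the kind used in [15, 24] shows the gap from independence testing. Fix three vertices $a,b,u$. For $T\subseteq V\setminus\{a,b,u\}$, take the complete DAG that places $T$ first, then $a$ and $b$, and then the rest. Delete the edge between $a$ and $b$. The moralized graph is still complete, and the only d-separation is that of $a$ from $b$ given $T$. A deterministic algorithm with a d-separation oracle needs $2^{n-3}$ queries to distinguish a complete DAG from all of these, even when it is given the moralized graph.

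Now give these DAGs zero intercepts and weights uniform on $[-1/(nk),1/(nk)]$. Then $\rho=2/(nk)$ and $\kappa\ge c/n^2$. PM identifies the equivalence class from samples with probability at least $1-\delta$, in time polynomial in $n/\delta$.

## 4 Discussion

Fuccello et al. [8] sought to shrink the subset search that follows moralization. For smoothed logistic networks of bounded width, that search can be dropped. Families with three or more parents reveal their direction through the misfit of a pairwise model. What remains are edges and triangles, which tests of order two resolve.

The theorem has three limits. First, it covers categorical variables only. Moralizing a linear Gaussian mechanism creates only pairwise terms, so the fit test gets no signal from it, and the full mixed model is not settled here. Second, the exponent $C$ depends on $k$ and $\lambda$ through a compactness argument, and we do not claim that it is small. Third, bounded width means that a variable with many parents has mostly weak ones, so the guarantee is not polynomial in the in-degree when all weights have constant size. We have not evaluated PM empirically.

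Natural next questions are whether the exponent can be made independent of the width, and whether mixed networks can be learned at a cost exponential only in the size of their Gaussian cliques.

## Broader Impact

This work is theoretical. Its causal conclusions require logistic mechanisms and no hidden confounding. Because PM reads model misfit as evidence of direction, a mechanism that is not logistic can lead to wrong orientations. Applications should check this assumption before acting on the output.
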